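# Covering Numbers of Bayesian Networks: a Short Proof of the Structural Entropy Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Gelly and Teytaud bounded the covering numbers of a Bayesian network in terms of its number of parameters and the entropy of their distribution among the nodes. We prove their theorem, with the same constants, by rounding the parameters and expanding one product. No error has to be propagated through the graph. The proof also gives pointwise control of the error, and hence a covering in Kullback-Leibler divergence.

**RÉSUMÉ.** Gelly et Teytaud ont majoré les nombres de couverture d'un réseau bayésien à l'aide du nombre de paramètres et de l'entropie de leur répartition. Nous retrouvons leur théorème, avec les mêmes constantes, en arrondissant les paramètres et en développant un seul produit.

**KEYWORDS:** Bayesian networks, covering numbers, structural entropy.

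**MOTS-CLÉS :** réseaux bayésiens, nombres de couverture, entropie structurelle.

## 1. Introduction

A Bayesian network describes a probability law as a product of conditional tables. The complexity of its structure is usually measured by the number $R$ of parameters in these tables. The main theorem of (Gelly *et al.*, 2006), their Theorem 7, brings in a second quantity. If node $k$ carries $r(k)$ parameters, the number $N_1$ of $L^1$ balls of radius $\epsilon$ needed to cover the model satisfies

$$\ln N_1\le R\ln\frac{1+\epsilon}{\epsilon}+R\,H(r),\qquad H(r)=-\sum_k\frac{r(k)}{R}\ln\frac{r(k)}{R}.$$

Their structural score rests on this inequality. Its original proof follows the approximation error through the network, one level after another. We instead bound the error at each state by a rescaled Bayesian network minus another Bayesian network. Every network has total mass one, so the sum of this bound is known at once.

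Section 2 describes the results and section 3 compares the proof with earlier ones. Section 4 fixes notation. Section 5 contains the whole proof. Section 6, which is independent of it, treats the associated risk bound.

## 2. Overview of results

Theorem 7 of (Gelly *et al.*, 2006) makes two assertions.

– The first is the inequality above. It is our Theorem 1, for every structure and every $\epsilon>0$.

– The second is that this is the best of a family of bounds indexed by partitions of the nodes (their Theorem 6). It is our Theorem 2. It holds for $\epsilon\le2$, which is the whole meaningful range, since two laws are never more than $2$ apart. We show that this restriction, unstated in the source, is necessary.

The proof of Theorem 1 also yields brackets and a covering in Kullback-Leibler divergence, with or without hidden variables (section 5.2). Finally, their risk bound remains true when the covering number is deleted from it (section 6).

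## 3. Covering Bayesian networks

### 3.1. *Propagating the error*

The proof in (Gelly *et al.*, 2006) splits the nodes into levels, covers the transitions between levels, and derives a recursion on covering numbers. It then optimizes the radii, and finally optimizes the levels by splitting them one node at a time. The statement, and the idea of giving node $k$ a mesh proportional to $r(k)$, are theirs. We use none of their lemmas.

The shortest other route known to us uses a stability lemma of (Brustle *et al.*, 2020): two networks on the same $a$-node graph are within $\epsilon$ in total variation if all their conditional laws are within $\epsilon/a$. A grid then gives a bound of order $R\ln(a/\epsilon)$, as in (Bhattacharyya *et al.*, 2024). This is weaker than Theorem 1, because $\ln a$ stands in place of $H(r)$, and $H(r)$ can stay bounded as $a$ grows.

One can reach Theorem 1 along that route by reproving the lemma with unequal tolerances. This is done by telescoping through intermediate networks, or by coupling two samplers node by node, and is already much shorter than the original proof. Our proof removes the stability lemma as well. It needs no intermediate networks and no coupling, and it uses the graph only through the fact that a product of tables is a probability law.

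### 3.2. *Enlarging the factors*

Bounding a product by enlarging each factor is a known device in likelihood theory. Bracketing bounds of this kind appear for mixtures of product laws in (Bontemps *et al.*, 2013, Proposition 1), and as "optimistic discretization" in (Liu *et al.*, 2022, Appendix B). Inequality [3] below is a form of a standard estimate for products (Rudin, 1987, Lemma 15.3). Our contribution is the observation that this device, applied around the midpoints of a suitable grid, gives exactly the entropy bound.

## 4. Problem definition and notations

As in the source, the variables are binary. Fix a directed acyclic graph on $\{1,\dots,a\}$, and let $K_k$ be the set of parents of node $k$.

A **table** for node $k$ is a nonnegative function $q_k(x)=q_k(x_k\mid x_{K_k})$ of $x\in\{0,1\}^a$ such that $q_k(0\mid u)+q_k(1\mid u)=1$ for every assignment $u$ of the parents. Its **parameters** are the $r(k)=2^{|K_k|}$ numbers $q_k(1\mid u)\in[0,1]$. We put $R=\sum_k r(k)$, and $r(E)=\sum_{k\in E}r(k)$ for a set $E$ of nodes.

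The model $bn$ is the set of all products $Q=\prod_k q_k$ of tables. Each is a probability law:

$$\sum_x\prod_k q_k(x)=1. \tag*{[1]}$$

Indeed, summing over the variable of a childless node deletes that node, and this can be repeated.

Let $N_1(bn,\epsilon)$ be the least size of a set $\mathcal C\subset bn$ such that every $Q\in bn$ satisfies $\|Q-C\|_1=\sum_x|Q(x)-C(x)|<\epsilon$ for some $C\in\mathcal C$. Allowing closed balls, or centres outside $bn$, could only decrease this number.

## 5. Learning theory results

### 5.1. *Bound on the covering number*

**Theorem 1:** *For every $\epsilon>0$,*

$$\ln N_1(bn,\epsilon)\le\sum_{k=1}^a r(k)\ln\frac{(1+\epsilon)R}{\epsilon\,r(k)}=R\ln\frac{1+\epsilon}{\epsilon}+R\,H(r). \tag*{[2]}$$

**Theorem 2:** *For a partition $\mathcal E$ of the nodes, put*

$$B(\mathcal E)=\sum_{E\in\mathcal E}r(E)\ln\frac{\bigl(|E|\,2^{|E|-1}+\epsilon\bigr)R}{\epsilon\,r(E)}.$$

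*If $0<\epsilon\le2$, then $B$ is minimized by the partition into single nodes, where it equals the bound in [2]. Moreover, $\ln N_1(bn,\epsilon)\le B(\mathcal E)$ for every $\mathcal E$ and every $\epsilon>0$.*

REMARK. — For two isolated nodes, the partition into single nodes gives $2\ln((2+2\epsilon)/\epsilon)$, and the partition with one block gives $2\ln((4+\epsilon)/\epsilon)$. Minimality therefore fails for every $\epsilon>2$.

**Proof of theorem 1:** For each node $k$, cut $[0,1]$ into

$$m_k=\left\lfloor\frac{(1+\epsilon)R}{\epsilon\,r(k)}\right\rfloor\ge1$$

equal intervals. Given $Q=\prod_k q_k\in bn$, move each parameter of node $k$ to a nearest midpoint of these intervals. Call the result $C=\prod_k c_k\in bn$. There are at most $\prod_k m_k^{r(k)}$ possible results, so [2] follows once we show that $\|Q-C\|_1<\epsilon$.

We have $|q_k-c_k|\le1/(2m_k)$ at every state. Expand $Q=\prod_k\bigl(c_k+(q_k-c_k)\bigr)$, subtract the term $C$, and bound each remaining term in absolute value. At every state this gives

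$$|Q-C|\le\prod_k\Bigl(c_k+\frac1{2m_k}\Bigr)-C. \tag*{[3]}$$

The factor $c_k+1/(2m_k)$ is $1+1/m_k$ times a table, because its values at $x_k=0$ and $x_k=1$ add up to $1+1/m_k$. Summing [3] over the states and using [1],

$$\|Q-C\|_1\le M-1,\qquad\text{where } M=\prod_k\Bigl(1+\frac1{m_k}\Bigr).$$

Finally $M<1+\epsilon$, by the union bound and the definition of $m_k$:

$$\frac1M=\prod_k\Bigl(1-\frac1{m_k+1}\Bigr)\ge1-\sum_k\frac1{m_k+1}>1-\sum_k\frac{\epsilon\,r(k)}{(1+\epsilon)R}=\frac1{1+\epsilon}.\qquad∎$$

**Proof of theorem 2:** Let $\epsilon\le2$, and let $E$ be a block with $s$ nodes. Concavity of the logarithm, with weights $r(k)/r(E)$, gives

$$\sum_{k\in E}r(k)\ln\frac{(1+\epsilon)R}{\epsilon\,r(k)}\le r(E)\ln\frac{s(1+\epsilon)R}{\epsilon\,r(E)}.$$

The right side is at most the term of $E$ in $B(\mathcal E)$, since $2^{s-1}\ge s$ implies

$$s2^{s-1}+\epsilon-s(1+\epsilon)\ge(s-1)(s-\epsilon)\ge0.$$

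Summing over the blocks proves minimality, and Theorem 1 then gives $\ln N_1\le B(\mathcal E)$. For $\epsilon>2$ one ball suffices, so $\ln N_1=0\le B(\mathcal E)$. ∎

### 5.2. *Pointwise bounds and hidden variables*

The right side of [3] depends on $C$ only. We have therefore proved more than a covering.

**Corollary 3:** *For every $\epsilon>0$, the model can be covered by classes, the logarithm of whose number is at most the bound in [2], with the following property. To each class correspond laws $C,\bar C\in bn$ and a function $W\ge0$ with $\sum_xW(x)<\epsilon$ such that every $Q$ in the class satisfies, at every state,*

$$|Q-C|\le W\qquad\text{and}\qquad Q\le(1+\epsilon)\bar C.$$

*In particular $\mathrm{KL}(Q\,\|\,\bar C)\le\ln(1+\epsilon)$. The same holds for the model obtained by hiding any set of variables.*

**Proof:** Group the networks by their rounded tables. Let $W$ be the right side of [3], whose mass is $M-1<\epsilon$. Put $\bar C=(C+W)/M$, which we saw is a product of tables. Then $Q\le C+W=M\bar C\le(1+\epsilon)\bar C$. Summing over the hidden variables preserves both inequalities and the mass of $W$. ∎

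## 6. The risk bound

Let $\hat P$ be the empirical law of $n$ independent examples drawn from a law $P$. The quadratic loss of (Gelly *et al.*, 2006) and its empirical version are

$$L(Q)=1+\|Q\|_2^2-2\langle Q,P\rangle,\qquad \hat L(Q)=1+\|Q\|_2^2-2\langle Q,\hat P\rangle.$$

Their equation [5] bounds the probability that $|\hat L-L|$ exceeds $\epsilon$ somewhere on $bn$ by $2N_1(bn,\epsilon/4)\,e^{-n\epsilon^2/8}$. For this loss the factor $N_1$ is unnecessary. The problem reduces to a classical estimate on $\|\hat P-P\|_\infty$ (see Kontorovich *et al.*, 2024, section 3), whose derivation we include.

We use the inequality of (McDiarmid, 1989). If $Z$ is a function of $n$ independent variables, and changing one of them changes $Z$ by at most $1/n$, then $\Pr(Z>\mathbb EZ+t)\le e^{-2nt^2}$ for all $t\ge0$.

**Proposition 4:** *For every $\epsilon>0$, with the supremum taken over all laws $Q$,*

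$$\Pr\Bigl(\sup_Q|\hat L(Q)-L(Q)|>\epsilon\Bigr)\le2e^{-n\epsilon^2/8}.$$

**Proof:** Put $Z=\|\hat P-P\|_\infty$. For every law $Q$,

$$|\hat L(Q)-L(Q)|=2\,|\langle Q,P-\hat P\rangle|\le2Z.$$

Changing one example changes $Z$ by at most $1/n$, and $(\mathbb EZ)^2\le\sum_x\operatorname{Var}\hat P(x)\le1/n$.

Put $u=\epsilon\sqrt n/2$, so that the claimed bound is $2e^{-u^2/2}$. If $u\le1$, this exceeds $1$. If $u>1$, then

$$\Pr(Z>\epsilon/2)\le e^{-2(u-1)^2}\le e^{2/3}e^{-u^2/2}\le2e^{-u^2/2},$$

because $2(u-1)^2-\tfrac12u^2+\tfrac23=\tfrac32\bigl(u-\tfrac43\bigr)^2\ge0$. ∎

## 7. Conclusion

This note has:

1) proved the structural entropy bound of Gelly and Teytaud, with its constants, from one grid and one product expansion (Theorem 1);

2) obtained their comparison of partitions from the concavity of the logarithm, in its exact range of validity (Theorem 2);

3) shown that the same bound counts brackets and Kullback-Leibler balls (Corollary 3);

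4) recovered their risk bound in a stronger form (Proposition 4).
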